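# Marginals, Independence and the limits of finite axiomatization over Abelian Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional independence makes sense for any function with values in an Abelian group. Silvescu and Honavar showed that four axioms are complete for the saturated statements, those that mention every variable. The remaining statements require marginals. In this paper we determine when a finite complete axiomatization survives the introduction of marginals.

We allow any nontrivial Abelian group, and any marginalization that eliminates finite-range variables one at a time, slice by slice, and obeys the Shenoy–Shafer axioms. Examples include summation of positive probabilities, minimization, expectation, and evaluation at a reference value.

We prove a dichotomy. If marginalization is a group homomorphism, then seven axioms with at most three antecedents each are complete. If it is not, then every sound and complete system of Horn rules on $n\ge 11$ variables has a rule with at least $2^{\lfloor (n-5)/6\rfloor}$ antecedents. This is optimal up to the constant in the exponent. The second case occurs over a given group if and only if the group is not cyclic of prime order. As particular cases we treat probability distributions, ranking functions, value functions and relations.

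## 1 Introduction

Much of the theory of graphical models uses only the fact that the values of a function can be combined and cancelled. [Silvescu and Honavar '05] made this precise for functions into an Abelian group. They proved a Hammersley–Clifford theorem, and they extended the completeness theorem of [Geiger and Pearl '93] for saturated independence statements. They did not treat other statements, because a group does not come with a notion of marginal.

It is natural to ask how far their completeness theorem extends once marginals are supplied. Some cases are known to be bad. Probabilistic independence has no finite axiomatization [Studený '92], even for binary variables [Šimeček '06]. The same holds for ranking functions [Studený '93] and for embedded multivalued dependencies [Sagiv and Walecka '82]. These proofs use cyclic rules whose number of antecedents is linear in the number of variables, with counterexamples built for the calculus at hand. In abstract settings, the known results give soundness of the usual axioms [Shenoy '94] and completeness for saturated statements [Hannula '23]. We know of no earlier result that decides finite axiomatizability for an arbitrary marginalization.

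In this paper we decide it for group-valued functions. Call a marginalization *additive* if it is a group homomorphism. Additive marginalizations all have the same logic, which is finitely axiomatizable. Our main result is that a single failure of additivity, on a single range, forces rules with exponentially many antecedents. No order, continuity, symmetry or semiring structure is assumed, and the group may have torsion. In particular, no marginalization needs rules of linear, or polynomial, unbounded size.

Section 2 defines marginals and the arity of an axiomatization. Section 3 states the dichotomy and identifies the groups on which each case occurs. Section 4 treats particular cases, and Section 5 concludes. Proofs are in the Appendix.

## 2 Marginals and Independence

Throughout, $(G,+,0,-)$ is an Abelian group with at least two elements. A *range* is a finite set with at least two elements, two of which we name $0$ and $1$. We write $[\,\cdot\,]$ for the indicator of a condition, and we write unions of sets of variables by juxtaposition.

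**Definition (marginalization):** A marginalization on $G$ is a nonempty family $\mathcal M$ of operators $m:G^X\to G$, each with its own range $X$, such that:

- **(M1)** $m(u+g)=m(u)+g$ for every $u\in G^X$ and every constant $g\in G$.
- **(M2)** If $m,m'\in\mathcal M$ (possibly equal) have ranges $X,X'$, and $F:X\times X'\to G$, then applying $m$ to the first argument and $m'$ to the second gives the same result in either order.

We also require $m(0)=0$. We call $\mathcal M$ *additive* if $m(u+w)=m(u)+m(w)$ for all $m\in\mathcal M$ and all $u,w$. ■

For operators that act slice by slice, (M1) and (M2) are the distributivity and consonance axioms of [Shenoy and Shafer '90]. The condition $m(0)=0$ costs nothing, since subtracting $m(0)$ from $m$ changes marginals only by constants.

**Examples:** On any group, $m(u)=u(0)$ is additive. On $\mathbb R$, expectation under fixed weights is additive. On $\mathbb Z$, minimization is not. On $((0,\infty),\cdot)$, the arithmetic mean is not, because the group operation is multiplication. ■

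**Notation.** Let $V$ be a finite set of variables. A *model* assigns to each $v\in V$ an operator from $\mathcal M$, with range $X_v$, and specifies a function $f:\prod_v X_v\to G$. We identify a function of some of the variables with a function of all of them.

Let $m_vf$ be the result of applying the operator of $v$ to the argument $x_v$, with the other arguments held fixed. The maps $m_v$ commute. If $h$ does not depend on $x_v$, then $m_vh=h$ and $m_v(f+h)=m_vf+h$. For $W\subseteq V$, the *marginal* on $W$ is
$$f^W=\Big(\prod_{v\notin W}m_v\Big)f .$$
It depends only on those variables of $W$ on which $f$ depends.

**Definition (conditional independence):** Let $A,B,C\subseteq V$ be disjoint. The model $f$ satisfies the statement $I(A,B|C)$ if
$$f^{ABC}=f_1(x_A,x_C)+f_2(x_B,x_C)$$
for some $G$-valued functions $f_1,f_2$. We call $A,B$ the *sides* of the statement and $ABC$ its *scope*. The statement is *elementary* if both sides are singletons. ■

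For scope $V$ this is the definition of [Silvescu and Honavar '05].

**Definition (arity):** We write $\Sigma\models\tau$ if every model that satisfies all statements in $\Sigma$ satisfies $\tau$. A *sound rule* is such an implication, and the members of $\Sigma$ are its *antecedents*. Let $\mathrm{ar}_{\mathcal M}(n)$ be the least $k$ with the following property. Whenever $|V|=n$ and $\Sigma\models\tau$, the statement $\tau$ can be derived from $\Sigma$ by sound rules with at most $k$ antecedents each. ■

A *finite axiomatization* is a finite list of Horn rule schemes, each with a fixed number of antecedents, that is sound and complete for all $V$. If one exists, then $\mathrm{ar}_{\mathcal M}$ is bounded.

## 3 Axiomatizing Independence with marginals

We first list the axioms (3.1) and settle the additive case (3.2). We then give the lower bound (3.3) and ask which groups allow each case (3.4).

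### 3.1 Properties of $I(\cdot,\cdot|\cdot)$

In each axiom the sets are disjoint, but they need not cover $V$.

1. **(Trivial Independence)** $I(A,\emptyset|C)$.
2. **(Symmetry)** $I(A,B|C)\Rightarrow I(B,A|C)$.
3. **(Weak Union)** $I(A,BD|C)\Rightarrow I(A,B|CD)$.
4. **(Intersection)** $I(A,B|CD)\ \&\ I(D,B|CA)\Rightarrow I(AD,B|C)$.
5. **(Contraction)** $I(A,D|C)\ \&\ I(A,B|CD)\Rightarrow I(A,BD|C)$.
6. **(Descent)** $I(A,B|CD)\Rightarrow I(A,B|C)$.
7. **(Exchange)** $I(A,B|CK)\ \&\ I(A,B|DK)\ \&\ I(C,D|ABK)\Rightarrow I(A,B|CDK)$.

The next lemma is standard (compare [Shenoy '94]).

**Lemma 1 (basic properties):** *For every marginalization:*

*(a) $f$ satisfies $I(A,B|C)$ if and only if $f^{ABC}+f^C=f^{AC}+f^{BC}$.*

*(b) Axioms 1–5 are sound.*

*(c) Under axioms 1–4, a statement $I(A,B|C)$ with scope $W$ is interderivable with the set of its components $I(\alpha,\beta|W\setminus\{\alpha,\beta\})$, where $\alpha\in A$ and $\beta\in B$.*

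**Proof.** See Appendix (6.1). ■

### 3.2 Additive marginals

**Theorem 1 (completeness):** *If $\mathcal M$ is additive, then axioms 1–7 are sound and complete.*

**Proof.** See Appendix (6.2). ■

This is the easy half, and its method is not new. Relations satisfying Descent were studied in [Matúš '92]. Exchange is the mirror image, under complementation of conditioning sets, of the strong contraction rule of [Niepert et al. '13], and our induction mirrors their lattice argument.

### 3.3 The lower bound

**Theorem 2 (exponential arity):** *If $\mathcal M$ is not additive, then for all $n\ge 11$,*
$$2^{\lfloor (n-5)/6\rfloor}\ \le\ \mathrm{ar}_{\mathcal M}(n)\ \le\ n^2\,2^n .$$

**Proof.** See Appendix (6.3). ■

The hard implication is the same for all groups and marginalizations. Let $r=\lfloor (n-5)/6\rfloor$, and call the elements of $\Lambda=\{1,\dots,r\}\times\{0,1\}$ *sites*. A set of sites is *simple* if it contains at most one of $(j,0),(j,1)$ for each $j$. A *transversal* is a simple set of size $r$, so there are $2^r$ transversals. Put $\Lambda_i=\{1,\dots,r\}\times\{i\}$.

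Each site $s$ has a *block* of two variables $Q_s=\{c_s,d_s\}$ and a further variable $p_s$. For $S\subseteq\Lambda$, put $Q_S=\bigcup_{s\in S}Q_s$ and $P_S=\{p_s:s\in S\}$. There are five more variables $a,b,y,y_0,y_1$, for a total of $6r+5$. Any remaining variables of $V$ are unused. We call $y,y_0,y_1$ and the $p_s$ *auxiliary*.

The *ordinary windows* are the sets
$$Q_S\cup P_S\ \ (S\text{ simple, possibly empty}),\qquad \{y_i\}\cup P_{\Lambda_i}\ \ (i=0,1),\qquad \{y,y_0,y_1\}.$$
There is one more window, $K^*=\{y\}\cup Q_\Lambda$. Let $\Sigma$ consist of the following statements:

- **(S1)** $I(a,b|K)$, for every ordinary window $K$.
- **(S2)** $I(z,L|ab)$, whenever $z$ is auxiliary, $z\notin L$, and $\{z\}\cup L$ lies in a window (possibly $K^*$).
- **(S3)** $I(Q_{(j,0)},Q_{(j,1)}|ab\,Q_S)$, for every $j$ and every $S\subseteq\Lambda\setminus\{(j,0),(j,1)\}$.

Let $\sigma=I(a,b|K^*)$. We show that $\Sigma\models\sigma$ by adding up identities between marginals. The difficulty is to show that the partial sums cannot be recorded as independence statements.

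To do so we build one model for each transversal. Every consequence of $\Sigma$ turns out to fail either in at most one of these models or in all of them. Each member of $\Sigma$ is of the first kind, and $\sigma$ is of the second. Some step of any derivation must therefore have $2^r$ antecedents.

**Corollary (dichotomy):** *The following are equivalent:*

1. *$\mathcal M$ is additive.*
2. *Descent is sound on three variables.*
3. *There is a finite axiomatization.*
4. *$\mathrm{ar}_{\mathcal M}(n)\le3$ for all $n$.*
5. *$\mathrm{ar}_{\mathcal M}(n)\le 2^{o(n)}$.*

**Proof.** By Theorem 1, the first condition implies the others. By Theorem 2, each of the last three implies the first. If $m(u+w)\ne m(u)+m(w)$, then $[x_a=1]u(x_z)+[x_b=1]w(x_z)$ satisfies $I(a,b|z)$ but not $I(a,b|\emptyset)$. So the second condition also implies the first. ■

### 3.4 Which groups allow each case

Every group has an additive marginalization, namely evaluation at $0$. Call an operator *symmetric* if it is invariant under all permutations of its range.

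**Theorem 3 (groups):**

*(a) $G$ has a non-additive marginalization if and only if $G$ is not cyclic of prime order.*

*(b) An additive symmetric operator with range $X$ exists if and only if multiplication by $|X|$ is a bijection of $G$. It is then the mean $|X|^{-1}\sum_x u(x)$.*

**Proof.** See Appendix (6.4). ■

Idempotent operations that commute with themselves are studied in the theory of modes [Romanowska and Smith '02]. We give a direct proof that does not use that theory.

## 4 Particular Cases

**Probability Theory.** On $((0,\infty),\cdot)$, the arithmetic mean gives the usual marginals up to a constant factor. It is not additive: the functions $(1,2)$ and $(2,1)$ both have mean $3/2$, while their product has mean $2\neq 9/4$. So Theorem 2 applies to strictly positive distributions, with any nonempty collection of finite ranges, including binary variables alone.

**Ranking Functions.** Minimization over $\mathbb Z$ is not additive, so the same bound holds for finite-valued ranking functions. More generally, by Theorem 3(b), no choice of symmetric marginals for integer-valued functions has a finite axiomatization.

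**Additive Decomposability / Value Theory.** Axioms 1–7 are complete for expectation under fixed product weights. They are also complete for evaluation at a reference outcome, the setting of [Brafman and Engel '09]. By contrast, exponential arity is needed for maximization, and for the risk-sensitive average
$$m(u)=\lambda^{-1}\log\Big(|X|^{-1}\sum_x e^{\lambda u(x)}\Big)$$
at every $\lambda\ne0$. Among symmetric marginalizations on $\mathbb R$, only the arithmetic mean has a finite axiomatization.

**Relations.** By Theorem 3(a), every marginalization on $\mathbb Z_2$ is additive. Each operator is the parity of $u$ over a fixed set of odd size. Hence axioms 1–7 are complete for the exclusive-or decompositions of relations in [Silvescu and Honavar '05], whichever marginals are chosen. This differs from decomposition by joins, for which no finite axiomatization exists [Sagiv and Walecka '82].

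## 5 Conclusion and Discussion

We have found the exact boundary of the completeness theorem for group-valued functions. With additive marginals it extends to all statements, at the price of three more axioms. With any other marginals it does not extend, and the arity is $2^{\Theta(n)}$. Thus a finite axiomatization is available only when independence always survives the removal of conditioning variables.

Our results concern Horn rules between independence statements, and marginals that act slice by slice on finite ranges. They say nothing about richer languages. We have not determined the best constant in the exponent that holds for all non-additive marginalizations. It lies between $1/6$ and $1$.

## 6 Appendix - Proofs

Put $\Delta_vf=f-f|_{x_v=0}$. These operators are additive and commute. A function $F$ splits into a part free of $x_\alpha$ and a part free of $x_\beta$ exactly when $\Delta_\alpha\Delta_\beta F=0$.

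### 6.1 Proof of Lemma 1 (basic properties)

(a) Suppose $f^{ABC}=f_1(x_A,x_C)+f_2(x_B,x_C)$, and write $m_A=\prod_{v\in A}m_v$. By (M1),
$$f^{AC}=f_1+m_Bf_2,\qquad f^{BC}=m_Af_1+f_2,\qquad f^C=m_Af_1+m_Bf_2 .$$
This gives the identity. The converse is immediate.

(b) All statements in an instance of axioms 1–4 have the same scope $W$. Theorem 1 of [Silvescu and Honavar '05] says that these axioms hold for the saturated statements of any $G$-valued function, and we apply it to $f^W$. For Contraction, two uses of (a) give
$$f^{ABCD}=f^{ACD}-f^{CD}+f^{BCD}=(f^{AC}-f^C)+f^{BCD}.$$

(c) Weak Union and Symmetry give the components. Conversely, keep the scope $W$ fixed. For each $\beta\in B$, use Intersection repeatedly to enlarge the first side to $A$. Then use Symmetry and Intersection to enlarge the second side to $B$. If a side is empty, use axioms 1 and 2. ■

### 6.2 Proof of Theorem 1 (completeness)

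*Soundness.* For Descent, apply the additive map $m_D$ to the two summands separately. For Exchange, Lemma 1(a) gives
$$f^{ABCDK}=f^{ABCK}+f^{ABDK}-f^{ABK}.$$
Each term on the right splits into a part free of $x_A$ and a part free of $x_B$. For the first two terms this is assumed, and for the third it follows by Descent.

*Completeness.* Give all variables the same operator, and fix $g\ne0$. For nonempty $E\subseteq V$ put
$$\delta_E=g\prod_{v\in E}[x_v=1],\qquad h_E=\Big(\prod_{v\in E}(1-m_v)\Big)\delta_E .$$
The $m_v$ are commuting additive idempotents. Hence $h_E^W=h_E$ if $E\subseteq W$, and $h_E^W=0$ otherwise.

Every term in the expansion of $h_E$, other than $\delta_E$, is free of some variable of $E$. So $(\prod_{v\in E}\Delta_v)h_E=\delta_E\ne0$. It follows that $h_E$ violates a statement exactly when $E$ lies in its scope and meets both its sides.

Let $\Sigma$ be any set of statements, let $\Sigma^+$ be its closure under axioms 1–7, and suppose $\Sigma\models I(A,B|C)$. We prove by induction on $|E|$ that
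$$I(\alpha,\beta|E\setminus\{\alpha,\beta\})\in\Sigma^+\quad\text{whenever }E\subseteq ABC,\ \alpha\in E\cap A,\ \beta\in E\cap B .$$
The model $h_E$ violates $I(A,B|C)$, so it violates some member of $\Sigma$. Choose $\gamma,\gamma'\in E$ on opposite sides of that member. Weak Union, Symmetry and Descent put $I(\gamma,\gamma'|E\setminus\{\gamma,\gamma'\})$ in $\Sigma^+$. There are three cases.

- If $\{\gamma,\gamma'\}=\{\alpha,\beta\}$, we are done.
- If the pairs share one element, we may assume by symmetry that $\gamma=\alpha$. Induction applied to $E\setminus\{\gamma'\}$ gives $I(\alpha,\beta|E\setminus\{\alpha,\beta,\gamma'\})$. Contraction and then Weak Union give the claim.
- If the pairs are disjoint, apply induction to $E\setminus\{\gamma\}$ and to $E\setminus\{\gamma'\}$, and use Exchange.

Taking $E=ABC$ and using Lemma 1(c), we get $I(A,B|C)\in\Sigma^+$. ■

### 6.3 Proof of Theorem 2 (exponential arity)

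For the upper bound, use axioms 1–4 together with all sound rules between elementary statements. These rules are complete by Lemma 1(c), and there are only $n(n-1)2^{n-2}$ elementary statements.

For the lower bound, take $\Sigma$ and $\sigma$ from Section 3.3. For a model $f$ and a set $K\subseteq V\setminus\{a,b\}$, put
$$\theta_K=\Delta_a\Delta_b f^{abK}.$$
Then $I(a,b|K)$ holds exactly when $\theta_K=0$. By Lemma 1(a),
$$I(C,D|abK)\quad\Longrightarrow\quad\theta_{CDK}+\theta_K=\theta_{CK}+\theta_{DK}.\tag{1}$$

**Lemma 2 (the implication):** $\Sigma\models\sigma$.

**Proof.** Let $f$ satisfy $\Sigma$. The empty set is an ordinary window, so $\theta_\emptyset=0$. By (S2) and (1), we can remove the auxiliary variables from any window $K$ one at a time. This gives
$$\theta_K=\theta_{K\cap Q_\Lambda}+\sum_{z\in K\text{ auxiliary}}\theta_z .\tag{2}$$
By (S1) and (2), every simple $S$ satisfies
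$$\theta_{Q_S}=-\sum_{s\in S}\theta_{p_s}.\tag{3}$$

Now suppose $S$ contains both $s=(j,0)$ and $s'=(j,1)$. By (S3) and (1),
$$\theta_{Q_S}=\theta_{Q_{S\setminus\{s\}}}+\theta_{Q_{S\setminus\{s'\}}}-\theta_{Q_{S\setminus\{s,s'\}}}.$$
Induction on $|S|$ therefore proves (3) for every $S\subseteq\Lambda$.

The other three ordinary windows give $\theta_{y_i}=-\sum_{s\in\Lambda_i}\theta_{p_s}$ for $i=0,1$, and $\theta_y=-\theta_{y_0}-\theta_{y_1}$. Hence $\theta_y=-\theta_{Q_\Lambda}$, and (2) gives $\theta_{K^*}=0$. ■

Fix a non-additive operator $m\in\mathcal M$. In all the models below, every variable has this operator. Choose $u,w$ with $m(u+w)\ne m(u)+m(w)$. By (M1) we may subtract constants so that $m(u)=m(w)=0$. Put
$$t=-m(u+w)\ne0 .$$
We will use the fact that a statement holds whenever the marginal on its scope depends on at most one variable.

**Lemma 3 (consequences of $\Sigma$):**

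*(a) Let $T$ be a transversal, and let $\alpha,\beta\in\{a,b\}\cup Q_T$. If $\Sigma\models I(\alpha,\beta|K)$, then $\{\alpha,\beta\}=\{a,b\}$.*

*(b) If $\Sigma\models I(a,b|K)$, then any two variables of $K$ lie in a common window.*

*(c) If $\Sigma\models I(a,b|K)$ and $K$ meets $Q_\Lambda$, then either $K=K^*$, or $K=Q_S\cup P_S$ for a simple set $S$.*

**Proof.** (a) Consider the model $t[x_\alpha=1][x_\beta=1]$. It violates exactly the statements that have $\alpha$ and $\beta$ on opposite sides. Among the pairs in $\{a,b\}\cup Q_T$, only $\{a,b\}$ lies on opposite sides of a member of $\Sigma$. So for any other pair, this model satisfies $\Sigma$ and violates $I(\alpha,\beta|K)$.

(b) Suppose distinct $\alpha,\beta\in K$ lie in no common window. Put
$$F=t[x_\alpha=1][x_\beta=1],\qquad F'=m_\alpha F+m_\beta F-m_\alpha m_\beta F .$$
By (M1) and (M2), $m_\alpha F'=m_\alpha F$ and $m_\beta F'=m_\beta F$. Also $F'\ne F$, because $\Delta_\alpha\Delta_\beta F'=0$.

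Let $f$ equal $F$ when $x_a=x_b=1$, and $F'$ otherwise. Then $m_\alpha f=m_\alpha F$ and $m_\beta f=m_\beta F$, and each of these depends on at most one variable. The scope of each member of $\Sigma$ lies in the union of $\{a,b\}$ and a window, so it misses $\alpha$ or $\beta$. Hence $f$ satisfies $\Sigma$. But $f^{abK}=f$, so at $x_a=x_b=1$ we have $\theta_K=F-F'\ne0$. This is a contradiction.

(c) For a variable $z\notin\{a,b\}$, define
$$\varphi_z^{+}=[x_a=1]\,u(x_z)+[x_b=1]\,w(x_z)+[x_a=1][x_b=1]\,t .$$
Define $\varphi_z^-$ in the same way, with $[x_a\ne1]$ in place of $[x_a=1]$. As a function of $x_z$, each of these is one of $0$, $u$, $w$, $u+w+t$. Therefore
$$m_z\varphi_z^\pm=0,\qquad \Delta_a\Delta_b\varphi_z^\pm=\pm t\,[x_a=1][x_b=1].$$

Fix a site $s=(j,i)$ and a variable $q\in Q_s$. Consider the model
$$f=\varphi_q^++\varphi_{y_i}^++\varphi_{p_s}^-+\varphi_y^- .$$
By (M1), $f^{abL}$ is the sum of those terms whose subscript lies in $L$. Each term involves just one variable besides $a$ and $b$, so $f$ satisfies (S2) and (S3). Moreover $\theta_L=e(L)\,t\,[x_a=1][x_b=1]$, where
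$$e(L)=[q\in L]+[y_i\in L]-[p_s\in L]-[y\in L].$$
We have $e(L)=0$ on every ordinary window, so $f$ satisfies (S1) too. Consequently
$$e(K)\,t=0\quad\text{for every site }s\text{ and every }q\in Q_s.\tag{4}$$

Since $K$ meets $Q_\Lambda$, part (b) shows that $K$ contains neither $y_0$ nor $y_1$, and no unused variable. There are two cases.

- Suppose $y\in K$. By (b), $K$ contains no $p_s$. Then $e(K)=[q\in K]-1$, and (4) forces $q\in K$ for every $q$. So $K=K^*$.
- Suppose $y\notin K$. Then $e(K)=[q\in K]-[p_s\in K]\in\{-1,0,1\}$, and (4) forces $e(K)=0$. So $K=Q_S\cup P_S$ for some $S$. No window contains both $p_{(j,0)}$ and $p_{(j,1)}$, so $S$ is simple by (b).

Only $t\ne0$ was used here, so torsion causes no difficulty. ■

We now build one model for each transversal $T$. The operator $m$ need not treat the values $0$ and $1$ alike. However, by (M2), two copies of it treat $(0,1)$ and $(1,0)$ alike. This is the device of [von Neumann '51] for removing the bias of a coin.

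For a site $s$, let $\rho_s$ be $1$ if $(x_{c_s},x_{d_s})=(0,1)$, be $-1$ if this pair is $(1,0)$, and be $0$ otherwise. Put
$$h_T^\pm=t\,\Big[\prod_{s\in T}\rho_s=\pm1\Big],\qquad f_T=\begin{cases}h_T^+&\text{if }x_a=x_b=1,\\ h_T^-&\text{otherwise.}\end{cases}$$
The model $f_T$ has three properties.

1. It depends only on the variables in $\{a,b\}\cup Q_T$.
2. It violates $\sigma$, because $h_T^+\ne h_T^-$.
3. If $W$ is disjoint from $Q_s$ for some $s\in T$, then $f_T^W$ does not depend on $x_a$ or $x_b$.

For the third property, note that exchanging the arguments $x_{c_s}$ and $x_{d_s}$ turns $h_T^+$ into $h_T^-$. By (M2), $m_{c_s}m_{d_s}h_T^+=m_{c_s}m_{d_s}h_T^-$. So $m_{c_s}m_{d_s}f_T$ is already free of $x_a$ and $x_b$.

Call a statement *critical* if its scope is $\{a,b\}\cup K^*$ and it has $a$ and $b$ on opposite sides. A critical statement implies $\sigma$ by Lemma 1(c), so it fails in every $f_T$.

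**Lemma 4 (gap):** *A consequence of $\Sigma$ that is not critical fails in at most one of the models $f_T$.*

**Proof.** Let $\Sigma\models\tau$, where $\tau$ is not critical and has scope $W$. Suppose $f_T$ violates $\tau$. By Lemma 1(c), $f_T$ violates a component $I(\alpha,\beta|K)$ of $\tau$, and this component is also a consequence of $\Sigma$.

By property 1, $\alpha,\beta\in\{a,b\}\cup Q_T$. By Lemma 3(a), $\{\alpha,\beta\}=\{a,b\}$, so $K=W\setminus\{a,b\}$. By property 3, $K$ meets $Q_s$ for every $s\in T$.

Since $\tau$ is not critical, $K\ne K^*$. Lemma 3(c) then gives $K=Q_S\cup P_S$ with $S$ simple and $S\supseteq T$. A transversal is a maximal simple set, so $S=T$. Thus $T$ is determined by $W$. ■

We finish with a closure argument of the kind used in [Sagiv and Walecka '82] and [Casanova et al. '84]. Let $\Gamma$ be the set of consequences of $\Sigma$ that are not critical. Then $\Sigma\subseteq\Gamma$ and $\sigma\notin\Gamma$.

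Take a sound rule with conclusion $\tau$ and fewer than $2^r$ antecedents, all in $\Gamma$. Then $\Sigma\models\tau$. By Lemma 4, some $f_T$ satisfies all the antecedents, and so it satisfies $\tau$. Hence $\tau$ is not critical, and $\tau\in\Gamma$.

So rules with fewer than $2^r$ antecedents never lead out of $\Gamma$, and they cannot derive $\sigma$ from $\Sigma$. Since $\Sigma\models\sigma$ by Lemma 2, we conclude that $\mathrm{ar}_{\mathcal M}(n)\ge2^r$. ■

### 6.4 Proof of Theorem 3 (groups)

**(a) Groups that are not cyclic of prime order.** Such a group has a subgroup $H$ with $0\ne H\ne G$. Fix a nonzero $h\in H$. On the range $\{0,1,2\}$ define
$$m(u)=u(0)+\eta(u),\qquad \eta(u)=h\,[u(1)-u(0)\notin H]\,[u(2)-u(0)\notin H].$$
Then (M1) holds and $m(0)=0$. The function $\eta$ takes values in $H$ and depends only on $u$ modulo $H$. So eliminating both arguments of a function $F$, in either order, gives
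$$F(0,0)+\eta(F(0,\cdot))+\eta(F(\cdot,0)).$$
This proves (M2). For $g\notin H$ we have $m(0,g,0)=m(0,0,g)=0$, while $m(0,g,g)=h$. So $m$ is not additive.

**(a) Groups of prime order.** Let $G=\mathbb Z_p$, let $m$ be an operator of a marginalization, with range $X$, and put $\zeta=e^{2\pi i/p}$. For $k\in\mathbb Z_p$, take the Fourier expansion
$$\zeta^{k\,m(u)}=\sum_{\xi\in\mathbb Z_p^X}c_k(\xi)\,\zeta^{\xi\cdot u}.$$
Let $\mathcal F\neq\emptyset$ be the support of $c_1$. By (M1), the entries of each $\xi\in\mathcal F$ sum to $1$. For $k\ne0$, the automorphism $\zeta\mapsto\zeta^k$ of $\mathbb Q(\zeta)$ sends $c_1(\xi)$ to $c_k(k\xi)$. So the support of $c_k$ is $k\mathcal F$, and this also holds for $k=0$.

For a matrix $F\in\mathbb Z_p^{X\times X}$ with rows $F_x$, let $M(F)=m(x\mapsto m(F_x))$. Then
$$\zeta^{M(F)}=\sum_{\xi\in\mathcal F}c_1(\xi)\prod_{x\in X}\ \sum_{R_x\in\xi_x\mathcal F}c_{\xi_x}(R_x)\,\zeta^{R_x\cdot F_x}.$$
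The row $R_x$ sums to $\xi_x$, so the matrix $R$ determines $\xi$, and no terms cancel. Thus the Fourier support of $\zeta^M$ consists of the matrices $R$ whose vector of row sums $\xi$ lies in $\mathcal F$ and whose rows satisfy $R_x\in\xi_x\mathcal F$. By (M2), this set is closed under transposition.

Suppose first that some $\xi\in\mathcal F$ has two nonzero entries. Fix $x^*\in X$, and let $U$ be the set of $x^*$-coordinates of members of $\mathcal F$. For any $(k_x)\in U^X$, the support contains a matrix whose column $x^*$ is $(\xi_xk_x)_{x\in X}$. Closure under transposition gives two facts:

- the sum $\sum_x\xi_xk_x$ lies in $U$;
- if this sum is $0$, then every $\xi_xk_x$ is $0$.

The Cauchy–Davenport inequality says that $|Y+Z|\ge\min(p,|Y|+|Z|-1)$ for nonempty $Y,Z\subseteq\mathbb Z_p$. With the first fact, it gives $|U|\ge\min(p,2|U|-1)$. So $|U|=1$ or $U=\mathbb Z_p$. The second fact excludes $U=\mathbb Z_p$, because $\xi$ has two nonzero entries. Since $x^*$ was arbitrary, $\mathcal F=\{\xi\}$. As $m(0)=0$, we get $m(u)=\xi\cdot u$.

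Otherwise every member of $\mathcal F$ is a unit vector, and $\zeta^{m(u)}=\sum_x\kappa_x\zeta^{u(x)}$ for some coefficients $\kappa_x$. The squared modulus of this function is constant. For $x\ne x'$, its coefficient at the character $\zeta^{u(x)-u(x')}$ is $\kappa_x\overline{\kappa_{x'}}$ if $p$ is odd, and $2\kappa_x\kappa_{x'}$ if $p=2$. So only one $\kappa_x$ is nonzero, and $m(u)=u(x)$. In both cases $m$ is additive.

**(b)** Let $m$ be additive and symmetric. Let $\mu(g)$ be its value on a function that equals $g$ at one point and $0$ elsewhere. By symmetry, the choice of point does not matter. Then $\mu$ is an endomorphism of $G$, and $m(u)=\mu(\sum_xu(x))$. Applying this to constant functions gives
$$\mu(|X|g)=|X|\,\mu(g)=g .$$
So $\mu$ is the inverse of multiplication by $|X|$. Conversely, when this inverse exists, the mean is additive and symmetric, and it satisfies (M1) and (M2). ■
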